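# On the Quadratic Width Requirement under a Neural Tangent Margin, with Applications to Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how wide a two-layer ReLU network must be to fit data that the neural tangent kernel (NTK) separates with margin $\gamma$. For $n$ examples, width $O(\gamma^{-2}\log n)$ was known to be sufficient and width $\Omega(\gamma^{-1})$ to be necessary. Munteanu, Omlor, Song and Woodruff conjectured that the quadratic bound is tight. We prove this up to powers of $\log(1/\gamma)$, for networks with arbitrary weights and biases. More precisely, for polynomially many examples in any dimension $d\ge2$, the worst-case width is $\gamma^{-2+2/d}$ up to such factors. The main step is to construct a uniformly bounded separator for randomly labeled points. As an application, we show that lazy training from a Gaussian initialization needs $\gamma^{-2}\log n$ neurons, again up to powers of $\log(1/\gamma)$ only. In contrast, unrestricted networks with biases never need more than $O(\gamma^{-3})$ neurons.

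## 1 Introduction

The neural tangent kernel describes a wide network through its linearization at a random initialization [7]. Training during which this linearization stays accurate is called lazy [5]. For classification, a natural measure of difficulty is the margin $\gamma$ with which the infinite-width linearization separates the data [15]. Ji and Telgarsky [8] showed that this margin controls the width that gradient descent needs. About $\gamma^{-8}$ ReLU neurons suffice, with only polylogarithmic dependence on the number $n$ of examples.

Munteanu, Omlor, Song and Woodruff [13] reduced the width to $O(\gamma^{-2}\log n)$ by initializing the neurons in identical pairs. They also gave planar data on which every two-layer ReLU network needs $\Omega(\gamma^{-1})$ neurons. They conjectured that the quadratic upper bound is tight in general, and proposed randomly labeled points as the hard instance. What was missing was a lower bound of order $n^{-1/2}$ on the margin of that instance.

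We supply this bound up to a logarithmic factor, and deduce that the worst-case width in dimension $d$ is $\gamma^{-2+2/d}$. The linear rate of [13] is the case $d=2$. The conjectured quadratic rate is reached once $d\ge\log(1/\gamma)$. We then show that the factor $\log n$ is necessary for lazy training, although it is not necessary for general networks. Throughout, "tight" means tight up to powers of $\log(1/\gamma)$, and we do not determine those powers.

Two lines of earlier work come close. First, [13] proves an $\Omega(\gamma^{-2}\log n)$ lower bound for one particular finite-width separator, the one obtained by sampling the infinite-width separator. When all separators in the linearized model are allowed, their bound is $\Omega(\gamma^{-1}\log n)$. Our bounds allow all separators. Second, lower bounds on the least eigenvalue of the NTK [9, 14] give a separator of small *Hilbert* norm, whereas the margin used in [8, 13] requires small *supremum* norm. The general conversion between the two squares the margin [8], which loses exactly the exponent in question. We construct a bounded separator directly. We also show that the squaring is unnecessary in the upper bound.

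Section 2 gives the definitions and the main lower bound. Section 3 matches it using randomly initialized neurons. Section 4 treats the dependence on $n$. The lower bounds are proved in Section 5 and the upper bounds in the appendix.

## 2 Problem setup and main results

A *dataset* is a set $\mathcal Z\subseteq S^{d-1}\times\{\pm1\}$, possibly infinite, with $d\ge2$. We write $|\cdot|$ for the Euclidean norm. For $z\sim N(0,\mathrm{Id}_d)$, the tangent feature of $x$ is
$$\phi_x(z):=x\,\mathbf 1[\langle z,x\rangle>0].$$
Let $\mathcal C(\mathcal Z)$ be the convex hull of the functions $y\phi_x$, $(x,y)\in\mathcal Z$.

**Definition 1 (Margins [8]).** The dataset $\mathcal Z$ has *NTK margin* $\gamma$ if some measurable $v:\mathbb R^d\to\mathbb R^d$, with $|v(z)|\le1$ for all $z$, satisfies
$$y\,\mathbb E\langle v(z),\phi_x(z)\rangle\ge\gamma\qquad\text{for all }(x,y)\in\mathcal Z.$$
It has *kernel margin* $\gamma$ if $\mathbb E|f(z)|^2\ge\gamma^2$ for all $f\in\mathcal C(\mathcal Z)$.

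The kernel margin is the usual hard-SVM margin, written in its convex-hull form [3]. NTK margin $\gamma$ implies kernel margin $\gamma$ by the Cauchy–Schwarz inequality.

**Definition 2 (Networks and tangent models).** Let $\sigma(t)=\max(t,0)$. A *network of width $m$* is a function
$$F(x)=b_0+\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle+b_r)$$
with arbitrary real parameters. A *tangent model* on the neurons $z_1,\dots,z_m$ is a function
$$F(x)=\sum_{r=1}^m\langle u_r,\phi_x(z_r)\rangle$$
with arbitrary $u_r\in\mathbb R^d$. A function $F$ *errs* on $(x,y)$ if $yF(x)\le0$. It *separates* $\mathcal Z$ if it errs on no point of $\mathcal Z$.

*Random neurons* are independent $N(0,\mathrm{Id}_d)$ vectors. On a finite dataset, a tangent model on $m$ random neurons almost surely agrees with a network of width $2m$, because for small $t>0$,
$$\langle u,\phi_x(z)\rangle=t^{-1}\big(\sigma(\langle z+tu,x\rangle)-\sigma(\langle z,x\rangle)\big).\tag{1}$$

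The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume that $\gamma$ is below a small absolute constant, and put $L:=\log(1/\gamma)$.

**Theorem 1.** For every $d\ge2$ there is a dataset in dimension $d$, with at most $\gamma^{-2}$ points and NTK margin $\gamma$, such that every network of width
$$m\le c\,\gamma^{-2+2/d}L^{-5}$$
errs on at least $49\%$ of the points.

For $d\ge L$ the threshold is of order $\gamma^{-2}L^{-5}$. Since $\log n\le2L$ on this dataset, the upper bound of [13] is tight. The theorem places no restriction on the initialization, the training algorithm or the size of the weights.

Narrow networks cannot fit random labels, by a counting argument. The work lies in showing that random labels have a large NTK margin. The next proposition does this, and it also allows each point to be thickened to a small cap, which we need in Section 4. For unit vectors, write $\sin(x,x'):=\sqrt{1-\langle x,x'\rangle^2}$.

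**Proposition 1 (A bounded separator for random labels).** Let $N$ exceed an absolute constant, let $\delta\in[N^{-2},1]$, and put
$$\ell:=\log N,\qquad \Omega:=8\sqrt\ell/\delta .$$
Let $2\le k\le d$, and assume that $k=d$ or $k\ge\ell$. Draw $\xi_1,\dots,\xi_N$ uniformly from $S^{k-1}\subseteq S^{d-1}$ and $y_1,\dots,y_N$ uniformly from $\{\pm1\}$, all independently. Define
$$I:=\{i:\ \sin(\xi_i,\xi_j)\ge\delta\text{ for all }j\ne i\},$$
$$\mathcal Z^*:=\big\{(x,y_i):\ i\in I,\ x\in S^{d-1},\ \langle x,\xi_i\rangle\ge\sqrt{1-\Omega^{-2}}\big\}.$$
With probability at least $0.99$, the dataset $\mathcal Z^*$ has NTK margin
$$c\left(\frac{N\ell^{3/2}}{\delta}+\frac{\ell^3}{\delta^2}\right)^{-1/2}.$$

If $k\ge8\ell$ and $\delta=1/2$, then $I$ contains every index with high probability. So $N$ randomly labeled random points have NTK margin $cN^{-1/2}(\log N)^{-3/4}$. Up to the logarithm, this is the estimate asked for in [13], and it matches the $O(N^{-1/2})$ upper bound of [8]. Proposition 1 and Theorem 1 are proved in Sections 5.1 and 5.2.

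## 3 Bounds on the number of random neurons

Suppose that $n\ge2$ points have NTK margin $\gamma$. By Hoeffding's inequality, the choice $u_r=v(z_r)$ separates them with high probability once $m\ge C\gamma^{-2}\log n$ [8, 13]. In low dimension, a better choice of the $u_r$ attains the exponent of Theorem 1.

**Theorem 2.** Let $\mathcal Z$ be any dataset in dimension $d$ with NTK margin $\gamma$. If
$$m\ge C\gamma^{-2+2/d}\,d^{3/2}\log^2(d/\gamma),$$
then with probability at least $0.9$ some tangent model on $m$ random neurons separates $\mathcal Z$.

The planar case was obtained, up to logarithms, in [13]. Our proof adapts Makovoz's stratified sampling [11] to neurons that are drawn independently of the data.

Using Theorem 2 for $d\le L$ and the Hoeffding bound for $d>L$, together with (1) and Theorem 1, gives the following.

**Corollary 1.** Let $W(\gamma,d)$ be the least width that suffices to separate every dataset in dimension $d$ with NTK margin $\gamma$ and at most $\gamma^{-10}$ points. For all $d\ge2$,
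$$c\,\gamma^{-2+2/d}L^{-5}\ \le\ W(\gamma,d)\ \le\ C\gamma^{-2+2/d}L^{7/2}.$$
For $d\le L$, the restriction on the number of points can be replaced by finiteness.

Now suppose that only the kernel margin is known to be $\gamma$. Converting it into an NTK margin $\gamma^2$ as in [8] gives width $\gamma^{-4}\log n$. So does requiring every kernel entry to be preserved within the squared margin, the criterion of McVay, Liu and Narayanan [12]. Working directly with the convex hull recovers the quadratic rate.

**Theorem 3.** Let $\mathcal Z$ have $n\ge2$ points and kernel margin $\gamma$. If $m\ge C\gamma^{-2}L^2\log n$, then with probability at least $0.9$ some tangent model on $m$ random neurons separates $\mathcal Z$.

For finite datasets, both theorems apply to gradient descent with the coupled initialization of [13]. Train
$$\sum_r\big(\sigma(\langle w_r,x\rangle)-\sigma(\langle w_r',x\rangle)\big)$$
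on the logistic loss with a small step size, starting from $w_r=w'_r=\beta z_r$. Until an activation on the data changes, this is linear logistic regression on separable features, and the updates do not depend on $\beta$. That procedure reaches zero training error after finitely many steps. For $\beta$ large enough, no activation changes during those steps. This argument bounds the width only, and not the training time.

## 4 Dependence on the number of examples

Theorem 1 says nothing about the factor $\log n$ when $n$ is very large. The next result shows that tangent models must pay this factor on top of $\gamma^{-2}$.

**Theorem 4.** For every $n\ge\gamma^{-2}$ there is a dataset with at most $n$ points and NTK margin $\gamma$, in dimension polynomial in $\gamma^{-1}\log n$, with the following property. If
$$m\le c\,\gamma^{-2}L^{-9}\log n,$$
then with probability at least $0.9$ no tangent model on $m$ random neurons separates it.

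Hence no analysis that starts from a separator of the tangent features at initialization can improve on $\gamma^{-2}\log n$ by more than a power of $\log(1/\gamma)$.

The proof, in Section 5.3, surrounds each of about $\gamma^{-2}$ randomly labeled points with many noisy copies. A change of about $\gamma$ in the activation probabilities of each neuron makes the two classes cancel exactly. A sample of size about $\exp(m\gamma^2)$ is large enough to realize this change. This is the mechanism by which a random polytope with $n$ vertices extends $\sqrt{\log n}$ standard deviations from its mean [10].

The restriction to tangent models cannot be removed.

**Theorem 5.** Every dataset with kernel margin $\gamma$, finite or infinite and in any dimension, is separated by a network of width $C\gamma^{-3}$.

For fixed $\gamma$, the ratio between the lazy width and the unrestricted width is therefore unbounded as $n$ grows. The network in Theorem 5 uses biases. The best exponent in a bound independent of both $n$ and $d$ lies between $2$ and $3$, and we leave its value open.

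## 5 Proofs

We use standard scalar concentration inequalities and the following facts.

**(F1)** If $X_j$ are independent centered vectors in a Hilbert space with $|X_j|\le b_j$, then $\mathbb P[|\sum X_j|\ge t]\le2\exp(-t^2/(2\sum b_j^2))$ [17].

**(F2)** Let $\xi$ be uniform on $S^{k-1}$, $k\ge2$, and let $\theta\in S^{k-1}$. For $t\ge0$, $\delta\in[0,1]$ and $r\in[0,2]$,
$$\mathbb P[|\langle\theta,\xi\rangle|\le t]\le t\sqrt k,\qquad \mathbb P[\sin(\theta,\xi)\le\delta]\le\delta^{k-1},\qquad \mathbb P[|\xi-\theta|\le r]\ge\tfrac12(r/2)^{k-1}.$$
The first two follow from the beta law of $\langle\theta,\xi\rangle^2$. For the third, see [1].

**(F3)** If $F$ ranges over a vector space of dimension $V$, the sets $\{F\le0\}$ have VC dimension at most $V$. They cut at most $(eN)^V$ subsets from $N$ points. For $p\le1/2$, with probability at least $0.99$, a sample of $C(V/p)\log(1/p)$ independent points meets every such set of probability at least $p$ [4].

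### 5.1 Proof of Proposition 1

We build the separator in three lemmas. Its building block is the high-frequency function
$$\psi(t):=\frac1\Omega\int_\Omega^{2\Omega}\sin(\omega t)\,d\omega,\qquad\text{which satisfies}\quad|\psi(t)|\le\min\Big(1,\frac2{\Omega|t|}\Big).\tag{2}$$
For standard Gaussians $g,g'$ with correlation $\rho$, put $\Psi(\rho):=\mathbb E[\psi(g)\mathbf 1[g'>0]]$.

**Lemma 1 (Localization).** For all $\rho$, we have $|\Psi(\rho)|\le e^{-\Omega^2(1-\rho^2)/2}$. If $\rho\ge\sqrt{1-\Omega^{-2}}$, then $\Psi(\rho)\ge1/(100\Omega)$.

*Proof:* Write $g=\rho g'+\sqrt{1-\rho^2}\,g''$ and average over $g''$. This gives
$$\mathbb E\big[\sin(\omega g)\mathbf 1[g'>0]\big]=e^{-\omega^2(1-\rho^2)/2}H(\omega\rho),\qquad H(s):=\mathbb E\big[\sin(sg')\mathbf 1[g'>0]\big].$$
The first claim follows from $|H|\le1$.

Integration by parts gives $H'(s)=(2\pi)^{-1/2}-sH(s)$, and $H(0)=0$. So for $s\ge1$,
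$$H(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}}\int_0^se^{u^2/2}du\ \ge\ \frac{1-e^{-s^2/2}}{\sqrt{2\pi}\,s}\ \ge\ \frac{0.15}{s}.$$
Under the second hypothesis, every $\omega\in[\Omega,2\Omega]$ satisfies $1\le\omega\rho\le2\Omega$ and $\omega^2(1-\rho^2)\le4$. Thus $\Psi(\rho)\ge0.15e^{-2}/(2\Omega)\ge1/(100\Omega)$. $\blacksquare$

Define
$$v_0(z):=\sum_{j\in I}y_j\,\xi_j\,\psi(\langle z,\xi_j\rangle).$$
This function depends only on the first $k$ coordinates of $z$, which we denote by $\bar z$.

**Lemma 2 (Separation).** For every $(x,y)\in\mathcal Z^*$, we have $y\,\mathbb E\langle v_0(z),\phi_x(z)\rangle\ge1/(150\Omega)$.

*Proof:* Let $x$ lie in the cap around $\xi_i$, and put $\rho_j=\langle\xi_j,x\rangle$. The left side equals
$$\sum_{j\in I}y_iy_j\,\rho_j\Psi(\rho_j).$$
By Lemma 1, the term $j=i$ is at least $1/(120\Omega)$.

The quantity $\sin(x,x')$ is the operator norm of $xx^\top-x'x'^\top$, so it obeys the triangle inequality. For $j\neq i$ we therefore have $\sin(x,\xi_j)\ge\delta-1/\Omega\ge\delta/2$, and Lemma 1 gives
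$$|\Psi(\rho_j)|\le e^{-\Omega^2\delta^2/8}=N^{-8}.$$
These terms total at most $N^{-7}$, while $\Omega\le8N^2\sqrt\ell$. $\blacksquare$

**Lemma 3 (Size).** Let
$$B(r):=C\sqrt{\ell\Big(\frac{N\sqrt k}{\Omega r}+\ell\Big)}.$$
With probability at least $0.99$ over the points and labels, $|v_0(z)|\le B(|\bar z|)$ outside a set of Gaussian measure at most $N^{-7}$.

*Proof:* Fix $z$ with $\bar z\ne0$. By (2) and (F2),
$$\mathbb E_\xi\,\psi(\langle z,\xi\rangle)^2\le\int_0^1\mathbb P\Big[|\langle z,\xi\rangle|\le\frac2{\Omega\sqrt s}\Big]ds\le\frac{4\sqrt k}{\Omega|\bar z|}.$$
The sum $S:=\sum_{j\le N}\psi(\langle z,\xi_j\rangle)^2$ has independent terms in $[0,1]$. By Chernoff's inequality,
$$S\le C\Big(\frac{N\sqrt k}{\Omega|\bar z|}+\ell\Big)$$
except with probability $N^{-8}$.

The set $I$ does not depend on the labels. Given the points, (F1) therefore yields $|v_0(z)|\le C\sqrt{\ell S}$ except with probability $N^{-8}$. By Fubini's theorem, the exceptional set of $z$ has expected measure at most $2N^{-8}$. Markov's inequality finishes the proof. $\blacksquare$

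Set $v_0$ to zero on the exceptional set. If $k\ge\ell$, also set it to zero where $|\bar z|^2\le c_0k$. This second set has measure at most $(ec_0)^{k/2}\le N^{-7}$ for a small constant $c_0$. Call the resulting function $v_1$. Since $|v_0|\le N$, Lemma 2 holds for $v_1$ with $1/(200\Omega)$ on the right.

If $k\ge\ell$, then
$$\sup_z|v_1(z)|\le C\sqrt{\ell N/\Omega+\ell^2}.\tag{3}$$
Otherwise $k=d$, and we replace $v_1(z)$ by its conditional expectation given $z/|z|$. This changes none of the inner products with the $\phi_x$, because $\phi_x(z)$ depends only on $z/|z|$. The new function is bounded by $\mathbb EB(|z|)$. Since $\mathbb E[\sqrt k/|z|]\le C$ for $k\ge2$, Jensen's inequality gives (3) again.

Dividing by the bound in (3) gives NTK margin $c(\ell N\Omega+\ell^2\Omega^2)^{-1/2}$. Substituting $\Omega=8\sqrt\ell/\delta$ proves Proposition 1. $\blacksquare$

### 5.2 Proof of Theorem 1

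Put
$$k=\min(d,\lceil L\rceil),\qquad N=\big\lfloor(c_1\gamma^{-2}L^{-3})^{(k-1)/k}\big\rfloor,\qquad\delta=(10N)^{-1/(k-1)},$$
where $c_1$ is a small constant. Then $N$ is large, $N\le\gamma^{-2}$ and $\ell\le2L$.

We construct the dataset in $\mathbb R^k$. Embedding it in $\mathbb R^d$ preserves the margin, and a network on $\mathbb R^d$ restricts to a network of the same width on $\mathbb R^k$. Apply Proposition 1 in ambient dimension $k$, and take $\mathcal Z=\{(\xi_i,y_i):i\in I\}$.

*Size.* By (F2), each index lies outside $I$ with probability at most $N\delta^{k-1}=1/10$. Hence $|I|\ge N/2$ with probability at least $0.8$.

*Margin.* We have $1/\delta\le10N^{1/(k-1)}\le10N$, so
$$N\ell^{3/2}/\delta+\ell^3/\delta^2\le CL^3N^{k/(k-1)}\le Cc_1\gamma^{-2}.$$
For small $c_1$, the dataset has NTK margin $\gamma$ with probability at least $0.99$.

*Width.* We count sign patterns in the standard way [2]. By (F3), each neuron has at most $(eN)^{k+1}$ activation patterns on the points. Once these patterns are fixed, the outputs are linear in the $m(k+1)+1$ parameters $a_rw_r$, $a_rb_r$ and $b_0$. Networks of width $m\ge1$ therefore produce at most $\exp(Cmk\ell)$ patterns of $\mathbf 1[F>0]$.

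Condition on points with $|I|\ge N/2$. A fixed pattern agrees with the random labels on more than $51\%$ of $I$ with probability at most $e^{-cN}$. So with probability at least $0.99$, every network of width $m\le cN/(k\ell)$ errs on at least $49\%$ of $\mathcal Z$.

The three events hold together with positive probability. Finally,
$$\frac N{k\ell}\ge c\,\gamma^{-2+2/k}L^{-5}\ge c\,\gamma^{-2+2/d}L^{-5},$$
since either $k=d$ or $\gamma^{2/k}\ge e^{-2}$. $\blacksquare$

### 5.3 Proof of Theorem 4

Removing neurons only shrinks the class of tangent models, so we may take $m=\lfloor c\gamma^{-2}L^{-9}\log n\rfloor$. Let $C_1$ be a large constant. If $\log n\le C_1L^2$, the claim follows from (1) and Theorem 1 with $d=\lceil L\rceil$. Assume from now on that $\log n>C_1L^2$.

We use Proposition 1 with
$$N=\lfloor c_1\gamma^{-2}L^{-3/2}\rfloor,\quad\delta=\tfrac12,\quad k=\lceil8\ell\rceil,\quad D=100m^2,\quad d=k+D.$$
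By (F2) and the proposition, with probability at least $0.98$ the set $I$ contains all $N$ indices and $\mathcal Z^*$ has NTK margin $\gamma$.

Put $\varepsilon=1/(2\Omega)=1/(32\sqrt\ell)$. Define a distribution $\nu$ on labeled points as follows. Choose $i$ uniformly, draw $\eta\sim N(0,\mathrm{Id}_D/D)$, and output
$$\left(\frac{(\xi_i,\varepsilon\eta)}{|(\xi_i,\varepsilon\eta)|},\ y_i\right).$$
When $|\eta|\le2$, this example belongs to $\mathcal Z^*$. Our dataset will be $n$ independent draws from $\nu$ conditioned on $|\eta|\le2$, so it has NTK margin $\gamma$.

For $z\in\mathbb R^k$ and a standard Gaussian $g$, define
$$a_i=\langle z,\xi_i\rangle/\varepsilon,\qquad P_i=\mathbb P[a_i+g>0],\qquad Q_i=\mathbb E\big[g\,\mathbf 1[a_i+g>0]\big].$$
With $\tilde\xi_i=(\xi_i,1)$ and $J=\{i:|a_i|\le1\}$, put
$$G=\sum_{i\in J}\tilde\xi_i\tilde\xi_i^\top,\qquad R=\sum_{i\le N}y_iP_i\tilde\xi_i,\qquad R'=\sum_{i\le N}y_iQ_i.$$
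All of these depend on $z$. Call $z$ *good* if
$$|z|^2\le C\ell,\qquad G\succeq cN\ell^{-3}\,\mathrm{Id},\qquad|R|+|R'|\le C\sqrt{N\ell},\tag{4}$$
and *bad* otherwise.

**Lemma 4 (Most neurons are good).** The constants in (4) can be chosen so that, with probability at least $0.99$ over the points and labels, the bad set has Gaussian measure at most $N^{-4}$.

*Proof:* The first condition fails on a set of measure at most $N^{-8}$. Fix $z\ne0$ satisfying it, and put $\theta=z/|z|$. Then $J$ contains every $i$ with $|\langle\theta,\xi_i\rangle|\le t_0$, where $t_0=c/\ell$.

By reflection symmetry, the matrix $\mathbb E[\tilde\xi\tilde\xi^\top\mathbf 1[|\langle\theta,\xi\rangle|\le t_0]]$ is diagonal in an orthonormal basis containing $\theta$ and the last coordinate vector. The density of $\langle\theta,\xi\rangle$ on $[-t_0,t_0]$ is at least $c$. So the diagonal entries are at least $ct_0^3$ in direction $\theta$, at least $ct_0$ in the last coordinate, and at least $ct_0/k$ in the remaining directions. All are at least $c\ell^{-3}$.

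By Hoeffding's inequality applied to each entry, the corresponding sum over $i$ is within $Ck\sqrt{N\ell}$ of its mean in operator norm, except with probability $N^{-8}$. This gives the second condition. The third follows from (F1) applied to the labels, with the same failure probability. Fubini's theorem and Markov's inequality complete the proof. $\blacksquare$

Fix points and labels with all the properties obtained so far. The next lemma perturbs the noise seen by one neuron so that the two classes cancel.

**Lemma 5 (Cancellation).** For every good $z$ there are probability laws $\lambda_1,\dots,\lambda_N$ on $\mathbb R$, each of mean zero, such that
$$\sum_iy_i\,\lambda_i(a_i+g>0)\,\tilde\xi_i=0,\qquad\sum_iy_i\,\mathbb E_{\lambda_i}\big[g\,\mathbf 1[a_i+g>0]\big]=0.\tag{5}$$
The density of each $\lambda_i$ with respect to $N(0,1)$ lies in $[\frac12,\frac32]$ and has second moment at most $1+C\ell^7/N$.

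*Proof:* The four functions $1,\ g,\ \mathbf 1[g>0],\ g\mathbf 1[g>0]$ are linearly independent on $\{1<|g|<2\}$. So there are fixed bounded functions $h,h'$, supported on that set, whose Gaussian inner products with these four are $(0,0,1,0)$ and $(0,0,0,1)$ respectively.

For $i\notin J$, take $\lambda_i=N(0,1)$. For $i\in J$, take the density $1+\alpha_ih+\alpha_i'h'$, where
$$\alpha_i=-y_i\,\tilde\xi_i^\top G^{-1}R,\qquad\alpha_i'=-y_iR'/|J|.$$
The last diagonal entry of $G$ is $|J|$. Hence (4) gives $|\alpha_i|+|\alpha_i'|\le C\ell^{7/2}/\sqrt N$, which implies the claims about the density. The total mass is one and the mean is zero by the choice of $h$ and $h'$.

For $i\in J$, we have $\mathbf 1[a_i+g>0]=\mathbf 1[g>0]$ on the support of $h$ and $h'$. The perturbation therefore adds $\alpha_i$ to $P_i$ and $\alpha_i'$ to $Q_i$. It adds $-R$ and $-R'$ to the two sums, which proves (5). $\blacksquare$

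Now fix $z_1,\dots,z_m\in\mathbb R^k$. Write $a_{ri}=\langle z_r,\xi_i\rangle/\varepsilon$ and
$$\Delta:=\sum_{r:\ z_r\text{ bad}}(|z_r|/\varepsilon+2)^2.$$

**Lemma 6 (Errors under independent noise).** For arbitrary $u_r\in\mathbb R^k$ and $\beta_{rs}\in\mathbb R$, let
$$F_i(g):=\sum_{r=1}^m\Big(\langle u_r,\xi_i\rangle+\sum_{s=1}^m\beta_{rs}g_s\Big)\mathbf 1[a_{ri}+g_r>0].$$
If $i$ is uniform and $g\sim N(0,\mathrm{Id}_m)$ is independent of $i$, then
$$\mathbb P[y_iF_i(g)\le0]\ \ge\ p_0:=m^{-8}\exp\big(-C\ell^2-Cm\ell^7/N-\Delta\big).$$

*Proof:* For $a\ge0$, a standard Gaussian is below $-a$ with probability at least $e^{-(a+2)^2}$. So with probability at least $e^{-\Delta}$, we have $g_r<-|z_r|/\varepsilon$ for every bad $r$. Fix any such values of the bad coordinates. The bad neurons are then inactive for every $i$.

Let $\Lambda_i$ be the product, over the good coordinates, of the laws supplied by Lemma 5. We claim that
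$$\sum_iy_i\,\mathbb E_{\Lambda_i}F_i=0.\tag{6}$$
Consider the terms belonging to a good neuron $r$.

- The term with $u_r$ vanishes by the first $k$ coordinates of the first identity in (5).
- The terms with $s$ bad vanish by the last coordinate of that identity.
- The term with $s=r$ vanishes by the second identity.
- The terms with $s\neq r$ good vanish because $g_s$ is centered and independent of $g_r$.

This proves (6). Hence some index $i$ has $\mathbb E_{\Lambda_i}[y_iF_i]\le0$. Fix it, and let $X=y_iF_i-\mathbb E_{\Lambda_i}[y_iF_i]$.

We compare the second and fourth moments of $X$ under $\Lambda_i$. For good $r$, let $V_r$ be the four-dimensional space of functions of $g_r$ that are affine on each side of $-a_{ri}$. A Gaussian conditioned on a half-line is log-concave, so the $L^4$ and $L^2$ norms of affine functions under it differ by at most an absolute factor. Each of the two half-lines has probability at least $e^{-C\ell^2}$, because $|a_{ri}|\le C\ell$. The perturbed density lies in $[\frac12,\frac32]$. Together these give
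$$\|f\|_4\le e^{C\ell^2}\|f\|_2\qquad(f\in V_r).$$

Choose an orthonormal basis of each $V_r$ that contains the constant $1$. Then $X$ is a combination of at most $16m^2$ orthonormal functions, each a product of at most two basis elements in distinct coordinates. By independence, the triangle inequality and Cauchy–Schwarz,
$$\|X\|_4\le K\|X\|_2,\qquad K:=4m\,e^{C\ell^2}.$$

Hölder's inequality now gives $\mathbb E|X|\ge\|X\|_2/K^2$. Since $X$ is centered, we also have $\mathbb E|X|\le2\|X\|_2\,\Lambda_i(X\le0)^{1/2}$. Therefore
$$\Lambda_i(y_iF_i\le0)\ge\Lambda_i(X\le0)\ge\frac1{4K^4},$$
and this also holds when $X=0$.

The density of $\Lambda_i$ with respect to the standard Gaussian has second moment at most $\exp(Cm\ell^7/N)$. By Cauchy–Schwarz, the standard Gaussian probability of the same event is at least
$$(4K^4)^{-2}\exp(-Cm\ell^7/N).$$
The index $i$ is drawn with probability $1/N=e^{-\ell}$. Integrating over the bad coordinates proves the lemma. $\blacksquare$

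It remains to pass from independent noise to the finite dataset. Write the random neurons as $(z_r,z_r')\in\mathbb R^k\times\mathbb R^D$. Lemma 4 and Cauchy–Schwarz give $\mathbb E\Delta\le Cm\ell^2/N^2$. So $\Delta\le m/N$ with probability at least $0.99$.

Let $A$ be the $m\times D$ matrix with rows $z_r'$. With probability at least $0.99$, its singular values lie within $2\sqrt m$ of $\sqrt D$ [19]. The eigenvalues $s_j$ of $\Sigma:=AA^\top/D$ then satisfy $|s_j-1|\le1/(2\sqrt m)$. Fix neurons with both properties.

The vector $g=A\eta$ has law $N(0,\Sigma)$. If $q_{\mathrm{Id}}$ and $q_\Sigma$ denote the two Gaussian densities, then
$$\int\frac{q_{\mathrm{Id}}^2}{q_\Sigma}=\prod_j\frac{s_j}{\sqrt{2s_j-1}}\le\exp\Big(\sum_j(s_j-1)^2\Big)\le2.$$
By Cauchy–Schwarz, the event in Lemma 6 has probability at least $p_0^2/2$ when $g\sim N(0,\Sigma)$.

Decompose $\eta$ as a linear function of $g$ plus an independent centered Gaussian $\eta_\perp\in\ker A$. Up to the positive normalizing factor, any tangent model evaluated at $(\xi_i,\varepsilon\eta)$ equals some $F_i(g)$ of the form in Lemma 6, plus a term that is linear in $\eta_\perp$ given $(i,g)$. The latter term is symmetric. So *every* tangent model errs under $\nu$ with probability at least
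$$p_0^2/4\ \ge\ \exp\big(-C(\log m+\ell^2+m\ell^7/N)\big)\ \ge\ n^{-1/4}.$$
The last step uses the choices of $m$ and $N$, and $\log n>C_1L^2$.

We have $\mathbb P[|\eta|>2]\le e^{-D/2}\le1/n$. After conditioning on $|\eta|\le2$, every tangent model therefore still errs with probability at least $n^{-1/3}$.

The functions $(x,y)\mapsto yF(x)$, with $F$ a tangent model, form a vector space of dimension at most $md\le n^{1/3}$. By (F3), with probability at least $0.99$, every tangent model errs on at least one of the $n$ sampled points.

The sample and the neurons are independent, and separation fails with joint probability at least $0.97$. By Fubini's theorem, some fixed sample has the required property. This proves Theorem 4. $\blacksquare$

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[2] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

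[3] K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[5] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[6] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, 2017.

[7] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[8] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020. arXiv:1909.12292.

[9] K. Karhadkar, M. Murray and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

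[10] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.

[11] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

[12] P. McVay, T. Liu and K. Narayanan. On linear separability under linear compression with applications to hard support vector machine. arXiv preprint, 2022.

[13] A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022. arXiv:2206.12802.

[14] Q. Nguyen, M. Mondelli and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

[15] A. Nitanda, G. Chinot and T. Suzuki. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv preprint, 2019.

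[16] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[18] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 Proof of Theorem 2

Only the directions of the neurons matter, and these have the uniform law $\mu$ on $S^{d-1}$. By averaging over $|z|$, we may assume that the function $v$ in Definition 1 also depends only on the direction. Put
$$M=\big\lceil C\gamma^{-2+2/d}d^{3/2}\log(d/\gamma)\big\rceil,\qquad\rho=8M^{-1/(d-1)}.$$

*Partition.* If $\rho<2$, take the Voronoi cells of a maximal $\rho$-separated subset of the sphere. They have diameter at most $2\rho$, and measure at least $1/M$ by (F2). If $\rho\ge2$, take the sphere as a single cell. Split the cells into pieces of measure between $1/M$ and $2/M$.

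Since $m\ge CM\log M$, with probability at least $0.99$ every piece $A$ contains two of the random directions. Call the first two $\theta_A$ and $\theta_A'$. Conditionally on the piece in which each direction falls, these are independent and uniform in their pieces.

*Model.* Let $u_A=\int_Av\,d\mu$ and $\chi_x(\theta)=\mathbf 1[\langle\theta,x\rangle>0]$. Define the tangent model
$$F(x)=\sum_A\Big(\mu(A)\langle v(\theta_A),x\rangle\big(\chi_x(\theta_A)-\chi_x(\theta_A')\big)+\langle u_A,x\rangle\chi_x(\theta_A')\Big).$$
The term for $A$ has expectation $\int_A\langle v,x\rangle\chi_x\,d\mu$ and absolute value at most $2\mu(A)$. It is deterministic if $\chi_x$ is constant on $A$.

The remaining pieces lie in the band $|\langle\theta,x\rangle|\le2\rho$, which has measure at most $2\rho\sqrt d$. For these pieces, $\sum\mu(A)^2\le4\rho\sqrt d/M$. Hoeffding's inequality gives, for each $(x,y)\in\mathcal Z$,
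$$\mathbb P[yF(x)<\gamma/2]\le\exp\big(-c\gamma^2M^{d/(d-1)}/\sqrt d\big).\tag{7}$$

*Uniformity.* Put $\tau=1/(M\sqrt d)$. In each label class of $\mathcal Z$, choose a $\tau$-net of at most $(3/\tau)^d$ points.

For a net point $x'$, count the selected directions with $|\langle\theta,x'\rangle|\le\tau$. This count is a sum of independent indicators, with mean at most $2M\tau\sqrt d=2$. For $t\ge15$ it exceeds $t$ with probability at most $e^{-t}$. Take $t=Cd\log(Md)$. By (7) and a union bound, with probability at least $0.99$ every net point has $yF(x')\ge\gamma/2$ and a count of at most $t$.

Each coefficient vector of $F$ has norm at most $4/M$, and these norms sum to at most $3$. If $|x-x'|\le\tau$, only the counted directions can change activation. Hence
$$|F(x)-F(x')|\le3\tau+4t/M<\gamma/2,$$
by the choice of $M$. So $F$ separates $\mathcal Z$. $\blacksquare$

### A.2 Proof of Theorem 3

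By the separating hyperplane theorem, separation fails only if some $f\in\mathcal C(\mathcal Z)$ vanishes at all of $z_1,\dots,z_m$. We exclude this with Maurey's sampling argument, applied level by level as in proofs of the restricted isometry property [6, 18].

For each power of two $h\in(\gamma/4,1]$, put
$$p_h=\frac{c\gamma^2}{h^2L},\qquad M_h=\Big\lceil\frac{CL}{h^2}\Big\rceil.$$
Let $\mathcal F_h$ be the set of averages of $M_h$ functions $y\phi_x$ with $(x,y)\in\mathcal Z$. It has at most $n^{M_h}$ elements.

The hypothesis on $m$ gives $p_hm\ge CM_h\log n$. By Chernoff's inequality and a union bound, the following event has probability at least $0.9$. For every $h$ and every $\tilde f\in\mathcal F_h$, if $\{|\tilde f|>h/2\}$ has Gaussian measure at least $0.9p_h$, then it contains more than $p_hm/10$ of the neurons.

On this event, suppose that $f\in\mathcal C(\mathcal Z)$ vanishes at every neuron. Since $|f|\le1$,
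$$\gamma^2\le\mathbb E|f|^2\le\gamma^2/4+\sum_h4h^2\,\mathbb P[|f|\ge h].$$
There are $O(L)$ levels, so some $h$ has $\mathbb P[|f|\ge h]\ge p_h$.

Draw $\tilde f\in\mathcal F_h$ by sampling independently from the convex combination that defines $f$. By (F1), for every fixed $z$,
$$\mathbb P\big[|\tilde f(z)-f(z)|\ge h/2\big]\le2e^{-M_hh^2/32}\le p_h/100.$$
By Markov's inequality, for some $\tilde f$ the set $\{|\tilde f-f|\ge h/2\}$ has measure at most $p_h/10$ and contains at most $p_hm/10$ neurons. Then $\{|\tilde f|>h/2\}$ has measure at least $0.9p_h$ but contains at most $p_hm/10$ neurons. This contradicts the event above. $\blacksquare$

### A.3 Proof of Theorem 5

We use the principle from [12] that a separator built from the data tolerates an entrywise kernel error of the order of the squared margin, even on an infinite domain. Here the kernel is
$$\mathbb E\langle\phi_x,\phi_{x'}\rangle=\kappa(\langle x,x'\rangle),\qquad\kappa(t)=\frac{t(\pi-\arccos t)}{2\pi},\qquad\kappa(1)=\tfrac12.$$

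Run the Perceptron [16] in $L^2$, starting from $f=0$. While some $(x,y)\in\mathcal Z$ has $y\,\mathbb E\langle f,\phi_x\rangle\le1/4$, add $y\phi_x$ to $f$.

Each step increases $\mathbb E|f|^2$ by at most $1$. After $T$ steps, $f/T\in\mathcal C(\mathcal Z)$, so $T^2\gamma^2\le\mathbb E|f|^2\le T$. The procedure therefore stops after $T\le\gamma^{-2}$ steps, with
$$y\sum_{j=1}^Ty_j\,\kappa(\langle x_j,x\rangle)>\tfrac14\qquad\text{for all }(x,y)\in\mathcal Z.\tag{8}$$

Let $\tilde\kappa$ interpolate $\kappa$ linearly between the knots $\pm(1-(j/J)^4)$, $0\le j\le J$. The function $\kappa$ is $\frac12$-Hölder, and $|\kappa''(t)|\le C(1-|t|)^{-3/2}$.

The two extreme intervals have length $J^{-4}$, so the interpolation error there is at most $CJ^{-2}$. For $j\ge1$, the interval between knots $j$ and $j+1$ has length at most $15j^3/J^4$, and $|\kappa''|\le CJ^6/j^6$ on it. The error there is again at most $CJ^{-2}$.

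With $J=\lceil C/\gamma\rceil$, we obtain $|\tilde\kappa-\kappa|\le\gamma^2/8$ on $[-1,1]$. Replacing $\kappa$ by $\tilde\kappa$ changes the left side of (8) by at most $1/8$, so the resulting function still separates $\mathcal Z$. Each $\tilde\kappa(\langle x_j,\cdot\rangle)$ is a constant plus a combination of at most $2J$ ReLUs with biases. The total width is at most $2JT\le C\gamma^{-3}$. $\blacksquare$
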